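\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\hr}{\hat\rho}

\title{\bf A square-root law for contractive matrix splitting iteration methods for generalized absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} We ask how far two splittings, a relaxation parameter and an auxiliary variable can take the generalized Newton-based matrix splitting (GNMS) method for $Ax-B|x|=c$ beyond the Picard iteration. Let $\hr$ be the infimum, over all norms, of the Lipschitz constant of the Picard map. We prove that if GNMS is a contraction with factor $r$ in any norm, then $\hr\le 4r/\sqrt{1-r^2}$. The bound is independent of the dimension, and it persists for any number of auxiliary variables and any prescribed schedule of parameters. It is sharp up to the constant $4$, and for normal $A^{-1}B$ the best constant is $1$. In norms induced by inner products the auxiliary variable can always be eliminated without loss, and the gain over the diagonally scaled Picard iteration is at most the sharp factor $\pi/2$. An example shows that the auxiliary variable can still give an acceleration that no contraction argument detects.
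\end{quote}

\section{Introduction}\label{sec:intro}
We are concerned with the generalized absolute value equations (GAVEs)
\begin{equation}\label{eq:gave}
Ax-B|x|-c=0,
\end{equation}
with data $A,B\in\R^{n\times n}$ and $c\in\R^n$, the absolute value being taken componentwise. This problem goes back to Rohn \cite{rohn2004} and is closely tied to linear complementarity \cite{mame2006}. Unique solvability for every $c$ forces $A$ to be nonsingular \cite{wush2021}. We assume throughout that $A$ is nonsingular and write
$$C=A^{-1}B.$$

The basic method for \eqref{eq:gave} is the Picard iteration $x^{k+1}=C|x^k|+A^{-1}c$, which converges if $\|C\|_2<1$ or $\rho(|C|)<1$ \cite{lich2023,rohf2014}. Zhou, Wu and Li \cite{zhwl2021} introduced the Newton-based matrix splitting (NMS) method. After absorbing its shift into the splitting, it takes the form of Algorithm~\ref{alg:nms}, which also contains the methods of \cite{wacc2019,zhsh2023}. Li and Chen \cite{lich2023} added a variable $y$ with $Qy=|x|$, split $Q$ as well, and obtained the GNMS method of Algorithm~\ref{alg:gnms}.

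\begin{alg}[NMS]\label{alg:nms}
Write $A=M-N$ with $M$ nonsingular. Starting from any $x^0$, set
$$x^{k+1}=M^{-1}(Nx^k+B|x^k|+c).$$
\end{alg}

\begin{alg}[GNMS]\label{alg:gnms}
Write $A=M-N$ and $Q=Q_1-Q_2$ with $M,Q,Q_1$ nonsingular, and fix $\tau>0$. Starting from any $(x^0,y^0)$, set
$$
\begin{cases}
y^{k+1}=(1-\tau)y^k+\tau Q_1^{-1}(Q_2y^k+|x^k|),\\
x^{k+1}=M^{-1}(Nx^k+BQ_1y^{k+1}-BQ_2y^k+c).
\end{cases}
$$
\end{alg}

Li and Chen proved convergence when a certain $2\times2$ matrix $W$ of norms has $\rho(W)<1$, and they deduced weaker conditions for several older methods. Related spectral radius bounds are compared in \cite{lich2023b}. Liu, Luo, Chen and Han \cite{llch2024} minimized such bounds for two relaxation methods and found that both optima are the Picard iteration. These results concern particular upper estimates. They leave open whether another splitting or another norm would do better. Non-Euclidean norms, in particular, give useful contraction criteria for closely related systems \cite{dapb2021}.

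This paper asks what \emph{all} choices of $M,Q_1,Q_2,\tau$ and of the norm can achieve for a given pair $(A,B)$. Two numbers describe the answer:
\begin{equation}\label{eq:def}
\hr(C)=\inf_{\|\cdot\|\ \text{absolute}}\|C\|,\qquad
\sigma(C)=\inf_{\Delta\ \text{positive diagonal}}\|\Delta C\Delta^{-1}\|_2 .
\end{equation}
The first is also the infimum over all norms of the Lipschitz constant of the Picard map. The second can be computed by semidefinite programming and is at most both $\|C\|_2$ and $\rho(|C|)$. It is known that $\hr\le\sigma\le1.783\,\hr$. For $0<r<1$ we prove the following.
\begin{enumerate}
\item If GNMS is an $r$-contraction in some norm, then $\hr(C)\le4r/\sqrt{1-r^2}$ (Theorem~\ref{thm:main}). The constant cannot be less than $1$, and it equals $1$ for normal $C$ (Corollary~\ref{cor:normal} and Example~\ref{ex:cycle}).
\item If the norm comes from an inner product, then some NMS method is also an $r$-contraction, and $\sigma(C)\le\frac\pi2r$. The constant $\pi/2$ is best possible (Theorem~\ref{thm:euclid} and Example~\ref{ex:pi}).
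\item If $\rho(W)=r$, then $\|C\|\le r$ in the norm used to form $W$ (Theorem~\ref{thm:W}).
\end{enumerate}
The first statement is the main result. It says that a splitting can be contractive when the Picard map expands arbitrarily much in every norm, but that at least a constant times $\hr(C)^2$ steps are then needed to guarantee halving the distance between two runs. The triangle inequality gives only a bound linear in $\hr(C)$, which would leave room for acceleration by momentum or by cyclic parameters. Our theorem covers those devices too. To our knowledge, no such lower bound, valid for each pair $(A,B)$ over all splittings and all norms, was previously available.

Section~\ref{sec:prel} collects known tools. Section~\ref{sec:main} proves the bounds. Section~\ref{sec:ex} shows that they are sharp and that the contraction hypothesis cannot be replaced by convergence at the same rate. Section~\ref{sec:con} concludes.

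\section{Preliminaries}\label{sec:prel}
\textbf{Notation.} We use $\|\cdot\|$ for an arbitrary vector norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. A norm is \emph{absolute} if $|x|$ and $x$ always have the same norm. Such a norm is monotone, and its dual is absolute. The $i$th row of $Y$ is $Y_i$. The set of diagonal $n\times n$ matrices with entries in $[-1,1]$ is $\D$. For any $x,\tilde x\in\R^n$ there is $D\in\D$ with
\begin{equation}\label{eq:slope}
|x|-|\tilde x|=D(x-\tilde x).
\end{equation}

The lemmas of this section are known in substance, and we include short proofs. The first is the construction of Rota and Strang \cite{rost1960}. The quantity $\hr$ was studied by Friedland \cite{frie2021}.

\begin{lem}\label{lem:jsr}
Let $t>0$. If there is $K$ such that $\|D_jC\cdots D_1C\|_2\le Kt^j$ for all $j\ge1$ and all $D_1,\dots,D_j\in\D$, then $\hr(C)\le t$.
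\end{lem}
\begin{proof}
Let $\|x\|_*$ be the supremum of $t^{-j}\|CD_j\cdots CD_1x\|_2$ over $j\ge0$ and $D_i\in\D$, the term $j=0$ being $\|x\|_2$. This is a finite absolute norm, and $\|Cx\|_*\le t\|x\|_*$.
\end{proof}

The next lemma is the usual dual form of the diagonal scaling bound; see \cite{mesf1997}.

\begin{lem}\label{lem:dual}
The number $\sigma(C)$ is the largest $t$ for which some real matrix $Y\ne0$ with $n$ rows satisfies $\|(CY)_i\|_2\ge t\|Y_i\|_2$ for all $i$.
\end{lem}
\begin{proof}
Such a $Y$ gives $\|\Delta CY\|_F\ge t\|\Delta Y\|_F$ for all positive diagonal $\Delta$, so $t\le\sigma=\sigma(C)$. Conversely, consider the diagonals of $CXC^\top-\sigma^2X$, where $X$ is positive semidefinite with trace one. They form a compact convex set. If it missed the nonnegative orthant, strict separation and a small perturbation would give a positive diagonal $P$ with $C^\top PC-\sigma^2P$ negative definite. Then $\|P^{1/2}CP^{-1/2}\|_2<\sigma$, which is impossible. So some $X=YY^\top$ has the required property.
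\end{proof}

Grothendieck's inequality states that, for real $\Gamma_{ij}$ and unit vectors $u_i,v_j$ in a Euclidean space,
$$\sum_{i,j}\Gamma_{ij}\langle u_i,v_j\rangle\le K_G\max_{\epsilon_i,\delta_j=\pm1}\sum_{i,j}\Gamma_{ij}\epsilon_i\delta_j,$$
where $K_G<1.783$ \cite{kriv1979}. Its consequence below is a finite-dimensional change-of-density theorem; compare \cite{jojo1978} and \cite[Chapter~2]{kalw2019}.

\begin{lem}\label{lem:chain}
For every $D\in\D$,
$$\rho(DC)\le\hr(C)\le\sigma(C)\le\min\{\|C\|_2,\ \rho(|C|),\ K_G\,\hr(C)\}.$$
\end{lem}
\begin{proof}
Only the last two terms of the minimum need proof. Let $P>|C|$ entrywise have right and left Perron vectors $u$ and $v$, and put $\Delta=\operatorname{diag}(\sqrt{v_i/u_i})$. Both $\Delta P\Delta^{-1}$ and its transpose have the Perron vector $(\sqrt{u_iv_i})$. Hence $\sigma(C)\le\|\Delta P\Delta^{-1}\|_2=\rho(P)$, and we let $P\to|C|$.

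Next, take $Y$ from Lemma~\ref{lem:dual} with $t=\sigma(C)$, and put $a_i=\|Y_i\|_2$ and $b_i=\|(CY)_i\|_2$. For an absolute norm, choose $p\ge0$ of dual norm one with $p^\top b=\|b\|$. Grothendieck's inequality with $\Gamma_{ij}=p_iC_{ij}a_j$ yields
$$\sigma(C)\|a\|\le p^\top b\le K_G\max_{D,D'\in\D}p^\top DCD'a\le K_G\|C\|\,\|a\|.\qedhere$$
\end{proof}

\begin{lem}\label{lem:gauss}
Centered jointly Gaussian variables satisfy $\Ex|g_1g_2|\ge\frac2\pi(\Ex g_1^2\,\Ex g_2^2)^{1/2}$.
\end{lem}
\begin{proof}
For unit variances and correlation $t$, the left side is $\frac2\pi(\sqrt{1-t^2}+t\arcsin t)$, which is smallest at $t=0$.
\end{proof}

\section{The GNMS method and the limits of its contraction}\label{sec:main}
We work with a class of iterations wider than Algorithm~\ref{alg:gnms}. A \emph{consistent scheme} for $(A,B)$ is a recursion
\begin{equation}\label{eq:scheme}
\zeta^{k+1}=G_k\zeta^k+U_k|V\zeta^k|+\eta^k,\qquad \zeta^k\in\R^m,
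\end{equation}
in which $V\in\R^{n\times m}$ has rank $n$ and, for some $E\in\R^{m\times n}$,
\begin{equation}\label{eq:cons}
G_kE+U_k=E\quad\text{for all }k,\qquad VE=C.
\end{equation}
The matrices $G_k,U_k$ may depend on $A$, $B$ and $k$, but not on the iterates. The vectors $\eta^k$ carry the right-hand side and any errors. Condition \eqref{eq:cons} says that, if $\eta^k=0$ and the absolute value is frozen at $w$, then $Ew$ is a rest point and $x=VEw$ solves $Ax=Bw$.

NMS is consistent with $V=I$ and $E=C$. Substituting the first line of Algorithm~\ref{alg:gnms} into the second shows that GNMS is \eqref{eq:scheme} with $\zeta=(x;y)$, $V=[\,I\ \ 0\,]$ and
\begin{equation}\label{eq:GU}
G=\begin{bmatrix}M^{-1}N&(1-\tau)M^{-1}BQ\\0&I-\tau Q_1^{-1}Q\end{bmatrix},\quad
U=\begin{bmatrix}\tau M^{-1}B\\ \tau Q_1^{-1}\end{bmatrix},\quad
E=\begin{bmatrix}C\\Q^{-1}\end{bmatrix}.
\end{equation}
Here \eqref{eq:cons} follows from $NC+B=MC$. Since $E$ does not involve $M$, $Q_1$ or $\tau$, these may change from step to step. Momentum terms are included by storing earlier iterates in $\zeta$.

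Fix a norm on $\R^m$ and define
$$q_L=\max_{D_0,\dots,D_{L-1}\in\D}\big\|(G_{L-1}+U_{L-1}D_{L-1}V)\cdots(G_0+U_0D_0V)\big\|.$$

\begin{lem}\label{lem:q}
The number $q_L$ is the least $q$ such that $\|\zeta^L-\tilde\zeta^L\|\le q\|\zeta^0-\tilde\zeta^0\|$ for any two runs of \eqref{eq:scheme} with the same, arbitrary, vectors $\eta^0,\dots,\eta^{L-1}$. In particular, step $k$ has Lipschitz constant $\max_{D\in\D}\|G_k+U_kDV\|$.
\end{lem}
\begin{proof}
By \eqref{eq:slope}, the estimate holds with $q=q_L$. The product is affine in each $D_k$, so the maximum is attained at matrices with diagonal entries $\pm1$. As $V$ has rank $n$, we can choose $\zeta^0$ and the $\eta^k$ so that each $V\zeta^k$ lies in the open orthant prescribed by $D_k$. Near this $\zeta^0$, the map $\zeta^0\mapsto\zeta^L$ is affine, and its linear part is the maximizing product.
\end{proof}

For GNMS it suffices in this proof to vary $c$ from step to step. Thus $q_L$ measures how fast the method forgets its starting point when the linear systems with $M$ are solved inexactly. We call a scheme an \emph{$r$-contraction} if every step has Lipschitz constant at most $r$; then $q_L\le r^L$. Lemmas~\ref{lem:jsr} and~\ref{lem:q} show that $\hr(C)$ is the infimum of the Lipschitz constants of the Picard map over all norms.

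An NMS method that is an $r$-contraction in $\|\cdot\|$ gives a GNMS method, with $\tau=1$ and $Q=Q_1=I$, that is an $(r+\delta)$-contraction in $(\|x\|^2+\varepsilon\|y\|_2^2)^{1/2}$ for small $\varepsilon>0$. Sharpness for NMS therefore implies sharpness for GNMS.

\begin{thm}\label{thm:main}
Take any consistent scheme and any norm, and let $q,r\in(0,1)$.
\begin{itemize}
\item[(a)] If $q_L\le q$, then
$$\hr(C)\le\Big(\sqrt e+\frac q{1-q}\Big)\sqrt L .$$
\item[(b)] If the scheme is an $r$-contraction, then
$$\hr(C)\le\frac{4r}{\sqrt{1-r^2}},\qquad\text{that is,}\qquad r\ge\frac{\hr(C)}{\sqrt{16+\hr(C)^2}} .$$
\end{itemize}
\end{thm}

\begin{proof}
The idea is that a whole trajectory of the linearized Picard iteration forms a rest point of a layered version of the scheme. Fix $D^{(1)},D^{(2)},\ldots\in\D$ and $w_0\in\R^n$, and put
$$w_j=D^{(j)}Cw_{j-1},\qquad \xi_j=Ew_j .$$
By \eqref{eq:cons}, we have $w_j=D^{(j)}V\xi_{j-1}$ and
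\begin{equation}\label{eq:layer}
\xi_j=G_k\xi_j+U_kD^{(j)}V\xi_{j-1}\qquad(j\ge1,\ k\ge0).
\end{equation}
Let $j\ge L$. Apply \eqref{eq:layer} with $k=L-1$, then apply it with $k=L-2$ to each vector on the right, and continue down to $k=0$. This gives
\begin{equation}\label{eq:expand}
\xi_j=\sum_{p=0}^{L}T_{j,p}\,\xi_{j-p}.
\end{equation}
Here $T_{j,p}$ is the sum, over all $L>k_1>\dots>k_p\ge0$, of the product $G_{L-1}\cdots G_0$ with the factor $G_{k_i}$ replaced by $U_{k_i}D^{(j-i+1)}V$ for $i=1,\dots,p$. In particular $\|T_{j,0}\|\le q$.

We claim that
\begin{equation}\label{eq:key}
\|T_{j,p}\|\le q\,\Big(p^p\binom Lp\Big)^{1/2}\qquad(1\le p\le L).
\end{equation}
For $k=0,\dots,L-1$, draw a sign $\epsilon_k\in\{-1,1\}$ and a label $\iota_k\in\{1,\dots,p\}$, all uniformly and independently. Define
$$F_k=G_k+\epsilon_kU_kD^{(j-\iota_k+1)}V,\qquad
\phi=\sum_{L>k_1>\dots>k_p\ge0}\ \prod_{i=1}^p\epsilon_{k_i}\mathbf 1\{\iota_{k_i}=i\}.$$
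Since $\D=-\D$, we always have $\|F_{L-1}\cdots F_0\|\le q$. Moreover,
$$\Ex F_k=G_k,\qquad \Ex\big[\epsilon_k\mathbf 1\{\iota_k=i\}F_k\big]=\frac1p\,U_kD^{(j-i+1)}V .$$
By independence, $\Ex[\phi\,F_{L-1}\cdots F_0]=p^{-p}T_{j,p}$. Distinct terms of $\phi$ contain distinct sets of signs and so are orthogonal. Each has second moment $p^{-p}$, whence $\Ex\phi^2=\binom Lp p^{-p}$. Therefore
$$\|T_{j,p}\|\le p^p\,q\,\Ex|\phi|\le p^p\,q\,(\Ex\phi^2)^{1/2},$$
which is \eqref{eq:key}.

Now $\binom Lp\le L^p/p!$. Also $p^p/p!\le e^{p-1}$, by induction from $(1+1/p)^p\le e$. From \eqref{eq:expand} and \eqref{eq:key} we obtain
\begin{equation}\label{eq:rec}
(1-q)\|\xi_j\|\le q\sum_{p=1}^{L}L^{p/2}e^{(p-1)/2}\|\xi_{j-p}\|\qquad(j\ge L).
\end{equation}
Put $t=\big(\sqrt e+q/(1-q)\big)\sqrt L$. Then
$$q\sum_{p\ge1}L^{p/2}e^{(p-1)/2}t^{-p}=\frac{q}{t/\sqrt L-\sqrt e}=1-q.$$
Choose $K$, independent of $w_0$ and of the $D^{(j)}$, such that $\|\xi_j\|\le Kt^j\|w_0\|_2$ for $j<L$. By \eqref{eq:rec} and induction, the same bound holds for all $j$. Since $D^{(j)}C\cdots D^{(1)}Cw_0=D^{(j)}V\xi_{j-1}$, Lemma~\ref{lem:jsr} gives $\hr(C)\le t$. This proves (a).

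For (b), put $\omega=r^2/(1-r^2)$. The matrices $G_0$ and $U_0DV$ are the half-sum and half-difference of $G_0\pm U_0DV$, so both have norm at most $r$. By \eqref{eq:layer}, $(1-r)\|\xi_j\|\le r\|\xi_{j-1}\|$, and Lemma~\ref{lem:jsr} gives
$$\hr(C)^2\le\frac{r^2}{(1-r)^2}=\frac{1+r}{1-r}\,\omega .$$
This is at most $16\omega$ when $r\le15/17$. If $r>15/17$, then $\omega>3.5$. Take $L=\lceil\ln2/\ln(1/r)\rceil$, so that $q_L\le1/2$. Since $\ln(1/r)\ge(1-r^2)/2$, we have
$$L\le1+2(1+\omega)\ln2\le2.4+1.4\,\omega.$$
As $(1+\sqrt e)^2<7.1$, part (a) yields $\hr(C)^2\le7.1\,(2.4+1.4\,\omega)\le16\,\omega$.
\end{proof}

Taking $q=1/2$ and using Lemma~\ref{lem:chain}, we get a bound that can be computed from the data.

\begin{cor}\label{cor:half}
If $L$ steps of a consistent scheme halve the distance between any two runs with common inputs $\eta^k$, in some norm, then
$$L\ge\frac{\hr(C)^2}{7.1}\ge\frac{\sigma(C)^2}{23}.$$
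\end{cor}

\begin{rem}
The orthogonality argument behind \eqref{eq:key} is the standard Parseval estimate for Fourier coefficients of a bounded function of signs \cite{odon2014}. The random labels are needed because the $p$ inserted matrices differ and must occur in a prescribed order. They cost a factor $p^{p/2}$, which the factor $p!$ in $\binom Lp$ absorbs. For this reason neither the dimension nor a logarithm appears.
\end{rem}

When a single $D$ is used in all layers, the estimate can be made exact.

\begin{thm}\label{thm:spec}
Let $D\in\D$ and let $\lambda\in\mathbb C$ be an eigenvalue of $DC$. For every consistent scheme, every norm and every $L$,
$$q_L^{1/L}\ge\frac{2|\lambda|}{|1+\lambda|+|1-\lambda|}\ge\frac{|\lambda|}{\sqrt{1+|\lambda|^2}} .$$
\end{thm}
\begin{proof}
We may assume $\lambda\neq0$. Let $DCw=\lambda w$ with $w\ne0$, and put $\xi=Ew$ and $z=1/\lambda$. Then $zDV\xi=w$, so $\xi\ne0$, and \eqref{eq:cons} gives
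$$\xi=\Big[\frac{1+z}2(G_k+U_kDV)+\frac{1-z}2(G_k-U_kDV)\Big]\xi\qquad\text{for all }k.$$
Extend the norm to $\mathbb C^m$ by $\|\xi\|=\max_\varphi\|\operatorname{Re}(e^{\mathrm i\varphi}\xi)\|$; real matrices keep their norms. Multiply the brackets for $k=L-1,\dots,0$ and expand. Each of the $2^L$ real matrix products has norm at most $q_L$, so
$$1\le q_L\Big(\frac{|1+z|+|1-z|}2\Big)^L.$$
This is the first inequality. The second follows from $|1+\lambda|^2+|1-\lambda|^2=2+2|\lambda|^2$.
\end{proof}

\begin{cor}\label{cor:normal}
Suppose that a consistent scheme is an $r$-contraction in some norm, with $r<1$.
\begin{itemize}
\item[(a)] If $C$ is normal, then $\hr(C)\le r/\sqrt{1-r^2}$.
\item[(b)] If $C\ge0$, or if $\Delta C\Delta^{-1}$ is symmetric for a positive diagonal $\Delta$, then $\sigma(C)=\rho(C)\le r$. Hence the Picard iteration has the least contraction factor among all consistent schemes and all norms, in the sense of the infimum.
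\end{itemize}
\end{cor}
\begin{proof}
In each case Lemma~\ref{lem:chain} gives $\hr(C)=\sigma(C)=\rho(C)$. Apply Theorem~\ref{thm:spec} with $D=I$ and $|\lambda|=\rho(C)$. In case (b), $\lambda$ can be chosen real, and then the middle expression in the theorem is $\min\{1,|\lambda|\}$.
\end{proof}

We turn to inner products, where the picture is quite different.

\begin{thm}\label{thm:euclid}
Suppose that a consistent scheme is an $r$-contraction, $r<1$, in a norm induced by an inner product. Then
\begin{itemize}
\item[(a)] some NMS method is an $r$-contraction in a norm induced by an inner product;
\item[(b)] $\sigma(C)\le\frac\pi2\,r$.
\end{itemize}
\end{thm}
\begin{proof}
Consider one step and drop the index $k$. After a linear change of $\zeta$, we have $\|G+UDV\|_2\le r$ for all $D\in\D$. In particular $I-G$ is nonsingular, and $E=(I-G)^{-1}U$.

(a) The matrix $F=V(I-G)^{-1}$ has rank $n$ and satisfies $FU=C$. Hence
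$$F(I-G-UDV)=(I-CD)V.$$
Put $J=(FF^\top)^{-1/2}$, $O=F^\top J$ and $P=VO$. Then $O^\top O=I$ and
$$O^\top(G+UDV)O=I-J(I-CD)P,$$
so the right side has $2$-norm at most $r$. The case $D=0$ shows that $P$ is nonsingular. Define $\tilde M=A(PJ)^{-1}$ and $\tilde N=\tilde M-A$. Then
$$\tilde M^{-1}(\tilde N+BD)=I-PJ(I-CD)=P\,\big[I-J(I-CD)P\big]\,P^{-1}.$$
By Lemma~\ref{lem:q}, NMS with this splitting is an $r$-contraction in the norm $\|P^{-1}x\|_2$.

(b) Assume $\sigma=\sigma(C)>0$. Take $Y$ from Lemma~\ref{lem:dual} with $t=\sigma$, and put $\Xi=EY$. Since $V\Xi=CY\ne0$, we may normalize $\|\Xi\|_F=1$. Set
$$\theta=\operatorname{tr}(\Xi^\top G\Xi),\qquad s=\sum_i\|(U^\top\Xi)_i\|_2\,\|(V\Xi)_i\|_2 .$$
As $(I-G)\Xi=UY$,
\begin{equation}\label{eq:s1}
1-\theta=\operatorname{tr}(\Xi^\top UY)\le\sum_i\|(U^\top\Xi)_i\|_2\,\|Y_i\|_2\le s/\sigma .
\end{equation}
For any vector $\xi$, maximizing $|\xi^\top(G+UDV)\xi|$ over $D\in\D$ gives
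$$|\xi^\top G\xi|+\sum_i|(U^\top\xi)_i|\,|(V\xi)_i|\le r\|\xi\|_2^2 .$$
Put $\xi=\Xi g$ with $g$ standard Gaussian and take expectations. Lemma~\ref{lem:gauss} yields $|\theta|+\frac2\pi s\le r$. With \eqref{eq:s1}, this gives
$$\frac2\pi\,\sigma\,(1-|\theta|)\le r-|\theta|\le r\,(1-|\theta|).$$
Since $|\theta|\le r<1$, the assertion follows.
\end{proof}

\begin{rem}
Part (a) parallels the fact that dynamic state feedback does not help quadratic stabilization \cite{rokh1989}; see \cite{lese2020} for a related phenomenon in optimization. It compares contraction factors only, and $\tilde M$ need not be cheap to invert. The Gaussian argument in (b) is borrowed from the matrix cube theorem of Ben-Tal and Nemirovski \cite{bene2002}.
\end{rem}

Finally, we locate the criterion of Li and Chen. For any induced norm, put
$$\alpha=\|Q_1^{-1}Q_2\|,\quad\gamma=\|M^{-1}N\|,\quad\mu=\|M^{-1}BQ_1\|,\quad\nu=\|M^{-1}BQ_2\|,$$
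$$f=|1-\tau|+\tau\alpha,\qquad g=\tau\|Q_1^{-1}\|,\qquad
W=\begin{bmatrix}f&g\\ f\mu+\nu&g\mu+\gamma\end{bmatrix}.$$
The hypothesis of \cite[Theorem 3.1]{lich2023} is $\rho(W)<1$ for the $2$-norm.

\begin{thm}\label{thm:W}
If $\rho(W)<1$, then $\|C\|\le\rho(W)$. Equality holds for the Picard parameters $M=A$, $Q=Q_1=I$, $\tau=1$.
\end{thm}
\begin{proof}
Write $r=\rho(W)$. Since $W\ge0$, we have $f,\gamma\le r<1$, and $r$ is an eigenvalue of $W$, that is,
$$(r-f)(r-\gamma)=g(\mu r+\nu).$$
Also $0<1-f\le\tau(1-\alpha)$, so $\|Q^{-1}\|\le\|Q_1^{-1}\|/(1-\alpha)\le g/(1-f)$. From $C=(I-M^{-1}N)^{-1}(M^{-1}BQ)Q^{-1}$ we get
$$\|C\|\le\frac{g(\mu+\nu)}{(1-f)(1-\gamma)} .$$
If $r=0$, the trace and determinant of $W$ vanish, and hence so does $g(\mu+\nu)$. If $r>0$, then
$$r\,g(\mu+\nu)\le g(\mu r+\nu)=(r-f)(r-\gamma)\le r^2(1-f)(1-\gamma).$$
In both cases $\|C\|\le r$. For the Picard parameters, $f=\gamma=\nu=0$, $g=1$ and $\mu=\|C\|$.
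\end{proof}

\begin{rem}
Thus the criterion $\rho(W)<1$ never applies to a pair outside $\|A^{-1}B\|_2<1$, although it may certify a splitting with cheaper steps. Theorem~\ref{thm:W} is the GNMS counterpart of the optimality results in \cite{llch2024}, with the matrices optimized as well as the scalar.
\end{rem}

\section{Examples}\label{sec:ex}
The first two examples establish sharpness. The third marks the boundary of the theory.

\begin{exam}\label{ex:cycle}
Let $S$ be the cyclic shift on $\R^n$, $n\ge5$, let $0<r<1$, and take
$$A=I-\frac r2(S+S^\top),\qquad B=\frac r2(S-S^\top),\qquad M=I.$$
The NMS method is then a damped Lax--Friedrichs scheme with flux $|x|$. The $i$th column of $N+BD$ is a convex combination of $rSe_i$ and $rS^\top e_i$. So the method is an $r$-contraction in the $1$-norm, and \eqref{eq:gave} is uniquely solvable for every $c$.

The matrix $C$ is circulant, hence normal, with eigenvalues
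$$\frac{\mathrm i\,r\sin\varphi}{1-r\cos\varphi},\qquad\varphi=\frac{2\pi k}n,\quad k=0,\dots,n-1.$$
Over real $\varphi$ the largest modulus is $r/\sqrt{1-r^2}$, attained at $\cos\varphi=r$. Consequently, for every fixed $r$,
$$\hr(C)=\sigma(C)=\rho(C)\longrightarrow\frac r{\sqrt{1-r^2}}\qquad(n\to\infty).$$
This shows that Corollary~\ref{cor:normal}(a) is sharp for every $r$, and that Theorem~\ref{thm:main}(b) is sharp up to its constant.

For $r=\cos(2\pi/n)$ we have equality, with $\hr(C)=\cot(2\pi/n)$. Theorem~\ref{thm:spec} then gives $q_L\ge r^L$ for all consistent schemes, norms and $L$. So this one-step method is exactly optimal. Yet for $n\ge8$ no GNMS parameters satisfy $\rho(W)<1$, and for $n\ge12$ no consistent scheme is a contraction in any inner product norm. Skew-symmetric circulants were used earlier by Rump \cite{rump2001} to separate norm conditions from nonsingularity conditions.
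\end{exam}

\begin{exam}\label{ex:pi}
We show that $\pi/2$ cannot be lowered in Theorem~\ref{thm:euclid}(b), even for the Picard iteration. The doubled index set follows Poljak and Rohn \cite{poro1993}.

Fix $r\in(0,1)$ and $\delta>0$. If $a$ is uniform on the unit sphere of $\R^d$ and $\|x\|_2=1$, then $d\,(\Ex|a^\top x|)^2\to2/\pi$ as $d\to\infty$. By the law of large numbers and compactness of the sphere, there are $d$ and unit vectors $a_1,\dots,a_\ell\in\R^d$ such that
$$\frac1\ell\sum_{i}|a_i^\top x|\le\kappa\|x\|_2\quad\text{for all }x,\qquad\text{where }\kappa^2=\frac{2(1+\delta)}{\pi d}.$$
Let $n=\ell^2$, index coordinates by pairs, and put $b=r/(\ell\kappa)^2$. Let $V_0\in\R^{n\times d}$ have row $(i,j)$ equal to $a_i^\top$, and let $U_0\in\R^{d\times n}$ have column $(i,j)$ equal to $b\,a_j$. Take $A=I$ and $B=C=V_0U_0$.

For $D\in\D$ and unit vectors $x,y$,
$$|y^\top U_0DV_0x|\le b\sum_{i,j}|a_j^\top y|\,|a_i^\top x|\le r.$$
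With the pseudoinverse $V_0^+$, define $\|x\|^2=\|V_0^+x\|_2^2+\Lambda^2\|x-V_0V_0^+x\|_2^2$. Since $CDx$ lies in the range of $V_0$,
$$\|CDx\|\le\|U_0Dx\|_2\le r\|V_0^+x\|_2+\|U_0\|_2\,\|x-V_0V_0^+x\|_2\le(r+\delta)\|x\|$$
for large $\Lambda$. So the Picard iteration is an $(r+\delta)$-contraction in an inner product norm.

On the other hand, put $t_i=\big\|\sum_j(a_i^\top a_j)a_j\big\|_2$, and let $Y$ have row $(i,j)$ equal to $t_ia_j^\top$. Row $(i,j)$ of $CY$ is $b\,(\sum_kt_k)\sum_l(a_i^\top a_l)a_l^\top$, whose norm is $b\,(\sum_kt_k)\,t_i$. By Lemma~\ref{lem:dual},
$$\sigma(C)\ge b\sum_kt_k\ge b\sum_{k,l}(a_k^\top a_l)^2=b\,\Big\|\sum_ka_ka_k^\top\Big\|_F^2\ge\frac{b\,\ell^2}d=\frac{\pi r}{2(1+\delta)} .$$
\end{exam}

\begin{exam}\label{ex:scalar}
Let $0<t<1$, and consider the scalar equation $x-b|x|=c$ with
$$b=\frac{t(7-5t)}{(2-t)(3-t)}\in(t,1),\qquad 1-b=\frac{6(1-t)^2}{(2-t)(3-t)}\le3(1-t)^2 .$$
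An NMS method has slopes $1-(1\mp b)/M$ on the two half-lines, and one of them has modulus at least $b$. So its asymptotic factor is at least $b$ for one sign of $c$. By Corollary~\ref{cor:normal}(b), no GNMS method has contraction factor below $b$ in any norm. Nevertheless, we claim that GNMS with
$$M=\frac2{2-t},\qquad Q=1,\qquad Q_1=\frac7{7-5t},\qquad\tau=\frac{7(3-t)}{3(7-5t)}$$
satisfies
$$\limsup_{k\to\infty}|x^k-x^*|^{1/k}\le t\le1-\sqrt{(1-b)/3}$$
for all $c,x^0,y^0$, where $x^*$ is the solution. The mechanism is that of momentum methods and their analysis by Zames--Falb multipliers \cite{vafl2018,zafa1968}.

Eliminating $y$ by means of \eqref{eq:GU} gives
$$x^{k+2}-\tfrac56t\,x^{k+1}+\tfrac16t^2x^k=\tfrac76t\,|x^{k+1}|-\tfrac56t^2|x^k|+\tfrac16(2-t)(3-t)\,c .$$
Write $x_\pm=\max\{\pm x,0\}$, $u_k=x^k_+-x^*_+$, $v_k=x^k_--x^*_-$ and $s=2t/3$. With the forward shift $\mathsf S$, the recurrence becomes
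\begin{equation}\label{eq:uv}
(\mathsf S-t)^2u=(\mathsf S+t)(\mathsf S-s)v .
\end{equation}
Define $p_{k+1}=sp_k+\frac t3u_k$ and $h_k=u_k-v_k-p_k$, so that $x^k-x^*=h_k+p_k$. By \eqref{eq:uv}, the sequence $\delta_k=h_{k+1}-t(h_k+2v_k)$ satisfies $\delta_{k+1}=s\delta_k$. Since $\delta_0$ is affine in $p_0$ with slope $t/3$, we can choose $p_0$ so that
\begin{equation}\label{eq:h}
h_{k+1}=t(h_k+2v_k)\qquad\text{for all }k.
\end{equation}
Put $K=|p_0|$.

\textbf{Case I}: $x^*\ge0$. Since $u_k\ge-x^*$, we have $p_{k+1}+x^*\ge s(p_k+x^*)$, and hence $p_k+x^*\ge-Ks^k$. Thus $x^k\ge h_k-Ks^k$ and $0\le v_k\le(Ks^k-h_k)_+$. By \eqref{eq:h}, $|h_{k+1}|\le t(|h_k|+2Ks^k)$, so $h_k=O(t^k)$. As $|u_k|\le|h_k|+|p_k|$, it follows that $|p_{k+1}|\le t|p_k|+O(t^k)$. Therefore $x^k-x^*=O(kt^k)$.

\textbf{Case II}: $x^*=-a<0$. Now $u_k\ge0$, $p_k\ge-Ks^k$ and $u_kv_k=-au_k$. Squaring \eqref{eq:h} and using $u_k-p_k=\frac3t(p_{k+1}-tp_k)$, we find
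$$h_{k+1}^2=t^2h_k^2+4t^2v_k(u_k-p_k)=t^2h_k^2-12at\,(p_{k+1}-tp_k)-4t^2p_k\,x^k_- .$$
Here $0\le x^k_-\le a+|h_k|+Ks^k$. So the quantity $H_k=h_k^2+12at\,(p_k+Ks^k)\ge h_k^2$ satisfies
$$H_{k+1}\le tH_k+K's^k(1+H_k)$$
for a constant $K'$. Hence $H_k\to0$ and $x^k\to x^*<0$. Eventually $u_k=0$, and \eqref{eq:uv} becomes a linear recurrence with roots $-t$ and $s$. Therefore $x^k-x^*=O(t^k)$, and the claim is proved.
\end{exam}

\section{Conclusions}\label{sec:con}
The reach of the GNMS method depends on the kind of convergence proof. The criterion $\rho(W)<1$ stays within the Picard condition. Inner product norms gain at most the sharp factor $\pi/2$ over diagonal scaling, and they never need the auxiliary variable. Arbitrary norms gain an unbounded factor, but a contraction factor $r$ forces $\hr(A^{-1}B)\le4r/\sqrt{1-r^2}$, whatever memory or parameter schedule is used.

These bounds concern contraction, or more generally estimates that survive perturbations of the steps. By Example~\ref{ex:scalar}, the sharp forms fail for the asymptotic rate of an unperturbed run. We have not determined the best constant in Theorem~\ref{thm:main}(b) for non-normal $A^{-1}B$; it lies between $1$ and $4$. We also do not know whether, for some pair $(A,B)$, GNMS has a smaller contraction factor than every NMS method when all norms are allowed.

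\end{document}
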